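# Simulated annealing with polynomial-time convergence for chain-partitioned discrete constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Wah, Chen and Wang proposed to accelerate simulated annealing by partitioning a problem into subproblems and resolving the global constraints between them through penalties. Their evidence for the speed-up was experimental. In this paper, we prove a speed-up for a modified algorithm, *lean-penalty simulated annealing* (LPSA). It keeps one penalty for each forbidden or costly pair of values on the interface between two subproblems, and it lowers every penalty that is rarely paid. Consider a feasible discrete problem whose subproblems form a chain and are otherwise arbitrary. Under geometric cooling, LPSA returns with probability $1-\delta$ a feasible point whose cost is within $\sigma$ of the constrained global minimum. Its number of Metropolis trials is polynomial in the number of subproblems, their numbers of states, the number of constraints, $1/\delta$ and $\log(\Delta/\sigma)$, where $\Delta$ bounds the range of the finite costs. For a tree of subproblems, the exponent is proportional to the cutwidth of the tree. The proof rests on a bound on the relaxation time that depends on neither the temperature nor the costs. We also show that penalties can remove all energy barriers from every feasible problem on a given graph of subproblems iff that graph is acyclic. Finally, with uniform Metropolis trials and only one nonnegative penalty on a 0/1 constraint per interface, there are chain problems on which every rule for choosing penalties and temperatures needs exponential time.

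**Keywords** Constraint partitioning · Dynamic penalty methods · Geometric cooling · Minimal penalties · Relaxation time · Simulated annealing

## 1 Problem definition

We study the following *partitioned discrete problem*:

$$(P):\qquad \min_{y\in Y}\ F(y)=f(y)+\sum_{i=1}^m c_i\,h_i(y),\qquad f(y)=\sum_{t=1}^N f_t(y_t). \tag{1}$$

Here $N\ge2$, $m\ge1$, and $Y=Y_1\times\cdots\times Y_N$, where $Y_t$ is the finite state space of Subproblem $t$. Each $f_t$ is an arbitrary real function. Constraint $i$ has an indicator of violation $h_i:Y\to\{0,1\}$ and a cost $c_i\in(0,\infty]$, with $\infty\cdot0=0$. Infinite costs represent hard constraints, and finite costs represent further terms of the objective.

**Definition 1** Point $y$ is *feasible* if $F(y)<\infty$. We assume that a feasible point exists, write $F^*=\min F$, and call a minimizer of $F$ a *constrained global minimum* (CGM).

**Definition 2** The subproblems are the vertices of a *partition graph*. Across an edge $\{s,t\}$, Subproblem $s$ shows an *interface value* $u_{st}(y_s)\in\{1,\dots,K\}$, and Subproblem $t$ shows $u_{ts}(y_t)\in\{1,\dots,K\}$. Each constraint is either *local*, meaning that it depends on a single $y_t$, or an *elementary global constraint*

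$$h_i(y)=\mathbf 1\big[u_{st}(y_s)=a,\ u_{ts}(y_t)=b\big] \tag{2}$$

for some edge $\{s,t\}$ and some pair $(a,b)$.

Up to an additive constant, any constraint or cost that depends on the two interface values of an edge is a combination of at most $K^2$ elementary constraints.

**Definition 3** For a set $A$ of vertices, let $\partial A$ be the set of edges with exactly one end in $A$. The *cutwidth* of a graph is the least $w$ for which the vertices can be ordered so that $|\partial A|\le w$ for every prefix $A$. A *chain* is a partition graph that is a path. It has $w=1$.

Wah, Chen and Wang [19] observed that the constraints of many applications are strongly localized, and they designed constraint-partitioned simulated annealing (CPSA) to exploit this. They argued that the time to reach equilibrium at each temperature should be governed by the small subproblems and not by their product. Their convergence theorems do not address this claim. Those theorems are asymptotic and require logarithmic cooling, whereas the algorithm is run with geometric cooling.

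The difficulty is that the subproblems do not equilibrate independently. A penalty large enough to enforce a global constraint also tends to stop the two subproblems from changing their interface. Our goal is to determine when the constraints can be enforced without this effect. We make three contributions.

First, we show in Sect. 4.1 that there is no such conflict on a tree, provided that every positive penalty is paid with probability at least $\varepsilon$. We call such penalties *lean*. They give a relaxation time bounded independently of the temperature and the costs. In particular, minimal exact penalties leave no energy barriers.

Second, we show in Sect. 4.2 that a simple feedback rule, presented in Sect. 3, keeps the penalties lean during geometric cooling and enforces the constraints. This gives our main result, Theorem 3: on chains, and on trees of bounded cutwidth, annealing solves $(P)$ in polynomially many trials, with polylogarithmic dependence on the accuracy. Section 4.3 applies it to problems of bounded pathwidth or treewidth.

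Last, we show in Sect. 5 that none of the three structural features can simply be dropped. One penalty per interface does not suffice, a cycle can create a barrier that no penalties remove, and the exponent in the relaxation bound must grow linearly with the cutwidth.

The problems covered here can also be solved by dynamic programming [4], and much faster. Our results concern the power of annealing, which keeps a single current point and uses only local cost differences and counts of violations.

## 2 Previous work on penalty methods and annealing

The *penalty function* of $(P)$ is

$$L(y,\alpha)=f(y)+\sum_{i=1}^m\alpha_i h_i(y),\qquad 0\le\alpha_i\le c_i,\quad \alpha_i<\infty. \tag{3}$$

Thus $L\le F$. We call $\alpha$ *exact* if $\min_y L(y,\alpha)=F^*$. An exact $\alpha$ is *minimal* if no component can be reduced without losing exactness. Minimal exact vectors exist because the exact vectors form a nonempty closed subset of the nonnegative orthant.

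### 2.1 Penalty methods

The extended saddle-point condition used in [19] holds for all penalties above certain thresholds, so it does not distinguish among them. Accordingly, CPSA performs probabilistic ascents on the penalties of violated constraints and leaves the others unchanged. For the running time, however, the excess over the threshold matters.

*Example 1* Let $y_1,y_2\in\{0,1\}$ and $B>1$, and minimize $(B+1)y_2-By_1$ subject to $y_1=y_2$. The two forbidden pairs have penalties $\alpha_{10}$ and $\alpha_{01}$. The values of $L$ at $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$ are

$$0,\qquad 1,\qquad \alpha_{10}-B,\qquad B+1+\alpha_{01}.$$

Every vector with $\alpha_{10}\ge B$ is exact. If $\alpha_{10}=2B$, then the suboptimal point $(1,1)$ lies behind a barrier of height $B-1$. □

The advice to keep penalties just above their thresholds is a known heuristic in evolutionary computation, called the minimum penalty rule [7]. Alessandroni et al. [1] study how to determine a single penalty weight that makes a Gibbs sample feasible with a prescribed probability.

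Each ingredient of our algorithm has a heuristic predecessor. Bean and Hadj-Alouane [2] raise or lower penalties according to recent feasibility. Morris [17] attaches weights to individual forbidden tuples, and Zhang and Wittenburg [21] analyze his method for constraint satisfaction on acyclic graphs. Clause-weighting algorithms let their weights decay [12]. Private copies of shared variables, which we use in Sect. 4.3, come from Lagrangian decomposition [10].

### 2.2 Finite-time results for annealing

In the presence of non-global local minima, convergence of conventional annealing requires logarithmically slow cooling [11]. Polynomial-time guarantees are known for particular problems, such as approximate maximum matching [18] and minimum spanning trees [8,20].

Tree structure alone does not give such a guarantee. Chen et al. [6] construct $n$-vertex trees on which annealing, started from the empty set and run with any predetermined schedule, is very unlikely to find a maximum independent set within $\exp(n^{\gamma})$ steps, for any fixed $\gamma<1/4$. The mixing bounds for graphs of small width in [3,9] depend on the temperature. For example, Berger et al. [3] bound the continuous-time relaxation time of the Ising model by $n\,e^{(4w+2d)/T}$, where $w$ is the cutwidth and $d$ is the maximum degree.

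The closest earlier work is the algorithm of Jerrum, Sinclair and Vigoda for the permanent [14]. During annealing, it learns weights that keep each type of near-feasible state sufficiently likely, and it uses those states to travel between feasible ones. We borrow this idea, together with the canonical-path method [3,13]. In our setting the weights are additive nonnegative penalties, and any number of constraints may be violated at once. Such penalties cannot make every type of violation likely. Our new observation is that, of the two orders in which neighboring subproblems can make a given change, one is always likely enough.

## 3 Simulated annealing with lean penalties

### 3.1 Trials in the subproblems

At temperature $T$, define

$$\mu_{\alpha,T}(y)=\frac{e^{-L(y,\alpha)/T}}{\sum_{y'}e^{-L(y',\alpha)/T}},\qquad p_i(\alpha,T)=\mu_{\alpha,T}(h_i=1). \tag{4}$$

**Definition 4** The pair $(\alpha,T)$ is *$\varepsilon$-lean* if $p_i(\alpha,T)\ge\varepsilon$ whenever $\alpha_i>0$.

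**Definition 5** For a Markov kernel $M$ that is reversible with respect to $\mu$, let

$$\mathcal E(g)=\tfrac12\sum_{x,x'}\mu(x)M(x,x')\big(g(x)-g(x')\big)^2 .$$

The *relaxation time* of $M$ is the least $r$ such that $\mathrm{Var}_\mu(g)\le r\,\mathcal E(g)$ for every function $g$.

A *trial* at $(\alpha,T)$ does nothing with probability $1/2$. Otherwise it selects a subproblem $t$ uniformly and applies a local kernel to $y_t$. This kernel must be reversible with respect to the conditional law of $y_t$ under $\mu_{\alpha,T}$, given the other coordinates. We let $\tau\ge1$ bound the relaxation times of all these local kernels.

The standard choice is the *uniform Metropolis kernel*. It proposes a uniform element of $Y_t$ and accepts the resulting point $y'$ with probability $\exp\big(-(L(y',\alpha)-L(y,\alpha))^+/T\big)$. If $\pi$ is the conditional law, the stationary flow between distinct states $x,x'\in Y_t$ is $\min(\pi(x),\pi(x'))/|Y_t|\ge\pi(x)\pi(x')/|Y_t|$. Hence we may take

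$$\tau=\max_t|Y_t|. \tag{5}$$

If the subproblems can be sampled exactly, we may take $\tau=1$, however large they are.

### 3.2 Lean-penalty simulated annealing (LPSA)

Figure 1 shows the procedure. Its inputs are a failure probability $\delta\in(0,1)$, an accuracy $\sigma>0$, and a number $\Delta\ge\sigma$ such that

$$\Delta\ \ge\ \max f-\min f+\sum_{i:\,c_i<\infty}c_i .$$

With $S=\max(1,\ln|Y|)$, its parameters are

$$\eta=\frac1{4m^2},\qquad \varepsilon=\frac{\eta\delta}{512\,m},\qquad \theta=\frac{\eta\delta}{128\,(S+\ln(1/\varepsilon))},\qquad \kappa=\frac1{1+\theta}, \tag{6}$$

$$R=\Big\lceil\frac2\theta\ln\frac{\Delta\,(S+\ln(8/\delta))}{\sigma}\Big\rceil,\qquad \ell=\Big\lceil\frac2\varepsilon\ln\frac{8m(R+1)}\delta\Big\rceil,\qquad \xi=\frac{\delta}{16\,\ell\,(R+1)}. \tag{7}$$

The spacing $J$ is specified in Theorem 2.

```
 1. procedure LPSA
 2.    y ← any point of Y;  α ← 0;  T ← Δ;
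 3.    for k ← 0 to R do
 4.       count_i ← 0 for all i;
 5.       repeat ℓ times
 6.          perform J trials at (α, T);
 7.          count_i ← count_i + h_i(y) for all i;
 8.       end_repeat
 9.       for all i with count_i ≥ 4εℓ:  α_i ← min(c_i, α_i + ηT);
10.       for all other i:               α_i ← max(0, α_i − T/(2m));
11.       T ← κT;
12.    end_for
13.    return y;
14. end_procedure
```

**Fig. 1** LPSA: lean-penalty simulated annealing

Lines 5–8 take $\ell$ *samples*, $J$ trials apart, and count how often each constraint is violated.

Line 9 *raises* the penalties of the constraints that were violated often. It plays the role of the ascent in CPSA.

Line 10 *lowers* all other penalties, including those of constraints that were never violated. This step has no counterpart in CPSA. One decrement is twice as large as $m$ increments together. A rare violation therefore becomes more likely even if it occurs only together with violations whose penalties are rising.

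Line 11 is the geometric cooling schedule. The rate $\kappa$ does not depend on the costs.

## 4 Polynomial-time convergence of LPSA

We first bound the time to equilibrium at lean penalties, and then show that LPSA maintains such penalties. The two main proofs are in Appendices A and B.

### 4.1 Equilibration at lean penalties

**Theorem 1** *Let the partition graph be a tree of cutwidth $w$, and let $0<\varepsilon\le1$. At every $\varepsilon$-lean pair $(\alpha,T)$, the Markov chain of trials has relaxation time at most*

$$r^*=4N^2\,\tau\,\Big(\frac{NK}{\varepsilon}\Big)^{3w}. \tag{8}$$

The bound contains neither $T$ nor the costs, and the subproblems enter only through $K$ and a single factor $\tau$. This is a precise form of the reduction in complexity anticipated in [19]. Letting $T\to0$ gives a statement about the landscape itself.

**Corollary 1** *Let the partition graph be acyclic, and let $\alpha$ be a minimal exact penalty vector. Then every CGM can be reached from every point by changing one subproblem at a time, without ever increasing $L(\cdot,\alpha)$.*

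*Proof* By adding edges that carry no constraints, we may assume that the graph is a tree. If $\alpha_i>0$, then some minimizer of $L$ has $h_i=1$, since otherwise $\alpha_i$ could be slightly reduced. Every minimizer has probability at least $1/|Y|$ under $\mu=\mu_{\alpha,T}$. So $(\alpha,T)$ is $(1/|Y|)$-lean for all $T$, and by Theorem 1 the relaxation time of uniform Metropolis trials stays bounded as $T\to0$.

Let $A$ be the set of points reachable from a given point without increasing $L$, and suppose that $A$ omits a CGM. That CGM minimizes $L$, because $L\le F$ and $\alpha$ is exact. Hence $\mathrm{Var}_\mu(\mathbf 1_A)\ge\mu(A)/|Y|$. Every move out of $A$ increases $L$ by at least some fixed $\gamma>0$, so $\mathcal E(\mathbf 1_A)\le\mu(A)e^{-\gamma/T}$. The relaxation time is then at least $e^{\gamma/T}/|Y|$, a contradiction. □

*Example 1 (cont'd)* The minimal exact vector is $\alpha_{10}=B$, $\alpha_{01}=0$. Along $(1,1)\to(1,0)\to(0,0)$, the values of $L$ are $1,0,0$. The route through $(0,1)$ is blocked for all nonnegative penalties. The order in which the subproblems move is therefore essential. □

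### 4.2 Convergence under geometric cooling

The next theorem makes no assumption on the partition graph. It reduces the analysis of LPSA to equilibration at lean penalties.

**Theorem 2** *Let the parameters be given by (6) and (7). Suppose that the chain of trials has relaxation time at most $r$ at every $\varepsilon$-lean pair, and let*

$$J=\big\lceil r\,\big(3S+2\ln(1/\xi)\big)\big\rceil. \tag{9}$$

*Then, from every starting point and with probability at least $1-\delta$, LPSA returns a feasible point $y$ with $F(y)<F^*+\sigma$.*

Combining the two theorems gives our main result.

**Theorem 3** *Let $(P)$ be feasible, and let its partition graph be a tree of cutwidth $w$. Run LPSA from any starting point, with $J$ given by (9) for $r=r^*$. With probability at least $1-\delta$, it returns a feasible point $y$ with $F(y)<F^*+\sigma$. The number of trials is at most*

$$\tau\,\Big(\frac{2NKmS}{\delta}\Big)^{O(w)}\ln^2\frac{2\Delta}{\sigma}, \tag{10}$$

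*where the constant in the exponent is absolute.*

*Proof* The guarantee follows from Theorems 1 and 2. The number of trials is $(R+1)\ell J$. Put $X=2NKmS/\delta$ and $x=\ln(2\Delta/\sigma)\ge\ln2$. Both $1/\varepsilon$ and $1/\theta$ are $X^{O(1)}$. Therefore

$$R+1\le X^{O(1)}x,\qquad \ell\le X^{O(1)}\ln(2+x),\qquad J\le\tau X^{O(w)}\ln(2+x).$$

Since $\ln^2(2+x)=O(x)$, the product satisfies (10). □

If the finite costs are integers, we take $\sigma=1$ and obtain an exact CGM. For a chain with uniform Metropolis trials and constant $\delta$, the number of trials is then polynomial in $N$, $m$, $\max_t|Y_t|$ and the number of bits in the costs. We have not tried to optimize the degree of the polynomial, which is large.

### 4.3 Problems with constraint locality

Most problems are not given in the form (1), but localized constraints lead to it. A *path decomposition* is a sequence of sets of variables, called bags, with two properties. Each variable occurs in a nonempty interval of consecutive bags, and the variables of each constraint or objective term lie together in some bag. A banded problem has a path decomposition with small bags. We also allow a few constraints that involve all the variables.

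**Corollary 2** *Consider a feasible problem with $n\ge2$ variables, each taking at most $q$ values, and a given path decomposition with at most $n$ bags of at most $p$ variables. Allow $g\ge0$ further constraints of the form $\sum_j a_j(x_j)\le b$ or $\sum_j a_j(x_j)=b$, where the $a_j$ are integer-valued and bounded in absolute value by an integer $B\ge1$. Let $\Delta\ge\sigma$ bound the sum of the ranges of the objective terms. The problem can be written in the form (1) on a chain, so that LPSA with uniform Metropolis trials has the guarantee of Theorem 3 after*

$$\big(q^{\,p}\,(2nB)^g\,n/\delta\big)^{O(1)}\ln^2(2\Delta/\sigma)$$

*trials.*

*Proof* Make each bag a subproblem with private copies of its variables, duplicating the bag if there is only one. Assign each objective term and each ordinary constraint to a bag that contains its variables. Assign each summand $a_j(x_j)$ to one bag containing $x_j$.

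Each subproblem also holds an integer vector of incoming partial sums in $[-nB,nB]^g$. Adding its own summands gives its outgoing partial sums. Local constraints require the first incoming vector to be zero and the last outgoing vector to satisfy the $g$ further constraints.

The interface between consecutive bags consists of their shared variables and the partial sums, and all unequal pairs of interface values are forbidden. Feasible points of the two formulations then correspond one to one and have equal costs. Each of $N$, $K$, $m$, $S$ and $\max_t|Y_t|$ is polynomial in $q^p(2nB)^g n$, so Theorem 3 applies with $w=1$. □

An $n$-vertex graph of treewidth $k$ has pathwidth $O(k\log n)$ [15]. Hence, given such a decomposition, the bound is polynomial for all problems with bounded treewidth and bounded domains. This includes maximum independent set on the trees of [6], where unpartitioned annealing fails.

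## 5 Limits of constraint partitioning

This section examines the three structural features of Theorem 1. The proofs are in Appendix C.

### 5.1 One penalty per interface

CPSA attaches one penalty to each global constraint as it is given. The following problem shows that the splitting into elementary constraints can be indispensable. Let $Y_t=\{-2N,\dots,2N\}$ and $f=0$. With the convention $y_0=y_{N+1}=0$, impose

$$H_t(y)=\mathbf 1\big[\operatorname{sgn}y_t>\operatorname{sgn}y_{t+1}\big]=0,\qquad t=0,\dots,N. \tag{11}$$

The only feasible point is $y=0$.

**Theorem 4** *Start from a uniformly random point, and perform uniform Metropolis trials on the penalty function $\sum_t\gamma_tH_t(y)$. Before each trial, let the penalties $\gamma_t\ge0$ and the temperature be chosen by any rule, which may use the instance and the entire history. The probability of visiting the feasible point within $k$ trials is at most $(k+2)\,2^{-N}$.*

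Problem (11) is a chain with $K=3$, and each global constraint splits into three elementary ones. After this splitting, LPSA solves it with the same proposals in a number of trials polynomial in $N$.

### 5.2 Partition graphs with cycles

**Theorem 5** *On every partition graph that contains a cycle, there is a problem $(P)$ with $K=3$, a unique feasible point, and the following property. For every penalty vector $\alpha$, there is a point $y^\circ$ such that every path of single-subproblem changes from $y^\circ$ to the feasible point contains a point $z$ with $L(z,\alpha)\ge L(y^\circ,\alpha)+1$.*

Together with Corollary 1, this shows that penalties can remove all barriers from every feasible problem on a partition graph iff the graph is acyclic.

### 5.3 Dependence on the cutwidth

**Theorem 6** *Let the partition graph be a tree of cutwidth $w$, and let $0<\varepsilon\le1/(4N)$. There are a problem with $K=|Y_t|=2$ and an $\varepsilon$-lean pair at which the chain of trials has relaxation time at least $\frac16(2N\varepsilon)^{-w}$.*

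Thus, on every tree, the exponent of $1/\varepsilon$ in (8) is optimal within a factor of three. This bounds the relaxation time only. It is not a lower bound on the time to find a CGM.

## 6 Conclusions

We have proved that constraint partitioning can make annealing a polynomial-time method of global optimization under geometric cooling. The result holds for arbitrary feasible discrete problems on chains of subproblems, and on trees of bounded cutwidth. It uses two changes to CPSA: global constraints are split according to their interface values, and penalties that are rarely paid are lowered. On acyclic partitions, our results also justify the minimum penalty rule, since minimal exact penalties leave no barriers.

The parameters in (6)–(9) were chosen for the proofs, and we have not evaluated LPSA experimentally. We leave open whether a comparably simple annealing method runs in polynomial time on all trees, with an exponent independent of both the cutwidth and $K$.

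## Appendix A: proof of Theorem 1

Write $\mu=\mu_{\alpha,T}$. We join two independent samples of $\mu$ by a path that switches one subproblem at a time, in an order that depends on the two samples. We then show that no point is used by these paths much more often than under $\mu$.

**(a) Factorization.** Root the tree. For an edge $e=(s,t)$ with parent $s$ and child $t$, write $u_e=u_{st}$ and $v_e=u_{ts}$. Only interface values in the ranges of these maps are considered. We have

$$\mu(y)\ \propto\ \prod_t\phi_t(y_t)\prod_{e=(s,t)}\psi_e\big(u_e(y_s),v_e(y_t)\big),$$

where $\phi_t>0$ collects $f_t$ and the local penalties, and $\psi_e\in(0,1]$ collects the elementary penalties on $e$. Leanness implies that

$$\psi_e(a,b)<1\quad\Longrightarrow\quad\mu(u_e=a,\ v_e=b)\ge\varepsilon. \tag{12}$$

Let $Z_e(b)$ be the total weight of the configurations of the subtree rooted at $t$ that have $v_e(y_t)=b$. Since $e$ separates this subtree from the rest,

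$$P_e(b\mid a):=\mu(v_e=b\mid u_e=a)=\frac{\psi_e(a,b)Z_e(b)}{\sum_{b'}\psi_e(a,b')Z_e(b')}. \tag{13}$$

Let $Q_t(y_t)$ be the conditional probability of $y_t$ given its interface value $v_e(y_t)$. At the root, let $Q_t$ be the marginal law. Abbreviate $P_e(v_e(y_t)\mid u_e(y_s))$ to $P_e(y_s,y_t)$. Sampling from the root downward gives

$$\mu(y)=\prod_tQ_t(y_t)\prod_{e=(s,t)}P_e(y_s,y_t). \tag{14}$$

For every edge $e=(s,t)$ and every $y_s$,

$$\sum_{y_t}Q_t(y_t)P_e(y_s,y_t)=1,\qquad\sum_{y_t}Q_t(y_t)\le K. \tag{15}$$

**(b) One of the two orders is good.** We claim that, for all $a,a',b,b'$,

$$\max\big\{P_e(b'\mid a),\,P_e(b\mid a')\big\}\ \ge\ \varepsilon\,P_e(b\mid a)\,P_e(b'\mid a'). \tag{16}$$

If $\psi_e(a,b')<1$ or $\psi_e(a',b)<1$, the left side is at least $\varepsilon$ by (12). Otherwise $\psi_e(a,b')\psi_e(a',b)=1\ge\psi_e(a,b)\psi_e(a',b')$, and (13) gives

$$P_e(b'\mid a)\,P_e(b\mid a')\ \ge\ P_e(b\mid a)\,P_e(b'\mid a').$$

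The larger of two probabilities is at least their product, so (16) holds in this case too.

**(c) Ordering a directed tree.** We claim that, however the edges of a tree of cutwidth at most $w$ are directed, its vertices have an order in which every tail precedes its head and every prefix $A$ has $|\partial A|\le3w$.

First consider a path, drawn from left to right. Cut it at the edges that point to the right, so that all edges within a segment point to the left. List the segments from left to right, and list each segment from right to left. This order respects all directions. Each prefix is the union of an initial part of the path and one interval, so it cuts at most three edges.

For a tree we use induction on $w$, the case $w=0$ being a single vertex. Take an order witnessing cutwidth at most $w$, and call the path between its first and last vertices the spine. Every nonempty proper prefix of that order cuts an edge of the spine. Deleting the edges of the spine therefore leaves components of cutwidth at most $w-1$, each containing exactly one vertex of the spine.

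Order the spine as above, and replace each of its vertices by its whole component, ordered by induction. The result respects all directions. A prefix cuts at most three edges of the spine and splits at most one component, so it cuts at most $3+3(w-1)$ edges.

**(d) The paths and their congestion.** Let $x$ and $y$ be independent with law $\mu$. Direct $e=(s,t)$ from $s$ to $t$ if $P_e(y_s,x_t)\ge P_e(x_s,y_t)$, and from $t$ to $s$ otherwise. Fix an order as in (c) for each orientation of the tree. Move from $x$ to $y$ by switching the coordinates in that order.

Fix a vertex set $A$. Let $z$ equal $y$ on $A$ and $x$ elsewhere, and let $\bar z$ equal $x$ on $A$ and $y$ elsewhere. The map $(x,y)\mapsto(z,\bar z)$ is a bijection.

Suppose that $A$ is a prefix of the order chosen for $(x,y)$. Then each $e=(s,t)\in\partial A$ has its tail in $A$, so $P_e(z_s,z_t)$ is the larger of $P_e(y_s,x_t)$ and $P_e(x_s,y_t)$. By (16),

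$$P_e(x_s,x_t)\,P_e(y_s,y_t)\le\varepsilon^{-1}P_e(z_s,z_t).$$

All other factors of $\mu(x)\mu(y)$ in (14) are simply redistributed between $z$ and $\bar z$. Hence

$$\mu(x)\mu(y)\ \le\ \varepsilon^{-|\partial A|}\,\mu(z)\prod_tQ_t(\bar z_t)\prod_{e=(s,t)\notin\partial A}P_e(\bar z_s,\bar z_t).$$

Sum over $\bar z$, eliminating the vertices from the leaves to the root. By (15), a vertex contributes a factor of at most $K$ if its parent edge is in $\partial A$, and a factor of $1$ otherwise. Thus, for each $\zeta\in Y$,

$$\Pr[A\text{ is a prefix and }z=\zeta]\ \le\ (K/\varepsilon)^{|\partial A|}\,\mu(\zeta). \tag{17}$$

Let $z^{t-}$ and $z^{t+}$ be the points of the path just before and just after coordinate $t$ is switched. The corresponding prefixes exclude and include $t$, respectively. In either case the prefix is determined by its boundary, because the tree is connected. There are at most $\sum_{j\le3w}\binom{N-1}{j}\le N^{3w}$ possible boundaries. So (17) gives

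$$\Pr[z^{t\pm}=\zeta]\le C\mu(\zeta),\qquad C=(NK/\varepsilon)^{3w}. \tag{18}$$

**(e) The variance bound.** For a function $g$, let $E_tg$ be its conditional expectation under $\mu$ given all coordinates except $t$, and put $D_t=(g-E_tg)^2$. The points $z^{t-}$ and $z^{t+}$ have the same value of $E_tg$, so

$$\big(g(z^{t-})-g(z^{t+})\big)^2\le2D_t(z^{t-})+2D_t(z^{t+}).$$

By the Cauchy–Schwarz inequality and (18),

$$\mathrm{Var}_\mu(g)=\tfrac12\,\mathbb E\big(g(x)-g(y)\big)^2\le\frac N2\sum_t\mathbb E\big(g(z^{t-})-g(z^{t+})\big)^2\le2NC\sum_t\mathbb E_\mu D_t .$$

A trial applies the kernel of Subproblem $t$ with probability $1/(2N)$, and that kernel has relaxation time at most $\tau$. Hence $\sum_t\mathbb E_\mu D_t\le2N\tau\,\mathcal E(g)$. It follows that $\mathrm{Var}_\mu(g)\le4N^2\tau C\,\mathcal E(g)$, which is (8). □

## Appendix B: proof of Theorem 2

The proof has two parts. We first show that an update based on good estimates preserves leanness and brings $\mu_{\alpha,T}$ closer to the Gibbs distribution of $F$. We then show that, with high probability, all updates are of this kind.

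Let $\pi_T\propto e^{-F/T}$, which is supported on the feasible points, and define

$$\Phi(\alpha,T)=\ln\frac{\sum_ye^{-L(y,\alpha)/T}}{\sum_ye^{-F(y)/T}} .$$

Since $L\le F$, we have $\Phi\ge0$ and

$$\mu_{\alpha,T}(y)\ \ge\ e^{-\Phi(\alpha,T)}\,\pi_T(y)\quad\text{for all }y. \tag{19}$$

Call an update *accurate* if every $i$ with $p_i\ge8\varepsilon$ is treated by Line 9 and every $i$ with $p_i\le2\varepsilon$ is treated by Line 10.

**Lemma 1** *Suppose that $(\alpha,T)$ is $\varepsilon$-lean, that $\Phi(\alpha,T)\le2S$, and that $\alpha'$ results from an accurate update. Then:*

1. *$(\alpha',\kappa T)$ is $\varepsilon$-lean;*
2. *$\Phi(\alpha',\kappa T)\le\max\{\delta/2,\ \Phi(\alpha,T)-\eta\delta/16\}$;*
3. *$\mu_{\alpha',\kappa T}(y)\ge e^{-S-2}\mu_{\alpha,T}(y)^2$ for all $y$.*

*Proof* **(a) The effect of the update.** Put $\nu=e^{-L(\cdot,\alpha)/T}$, $\nu'=e^{-L(\cdot,\alpha')/T}$ and $\nu_F=e^{-F/T}$, and let $Z$, $Z'$ and $Z_F$ be their sums over $Y$. The increments total at most $m\eta T=T/(4m)$, and the decrements total at most $T/2$. Hence

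$$e^{-1/(4m)}\,\nu\ \le\ \nu'\ \le\ 2\nu. \tag{20}$$

Let $U$ be the set of points that violate some constraint treated by Line 10. Accuracy gives $\mu_{\alpha,T}(U)\le8m\varepsilon$, so

$$\sum_{y\in U}\nu'(y)\le\lambda Z,\qquad\text{where }\lambda=16m\varepsilon=\eta\delta/32 .$$

A point $y\notin U$ violates only constraints treated by Line 9. If one of their penalties rose by the full amount $\eta T$, then $\nu'(y)\le e^{-\eta}\nu(y)$. Otherwise they all now equal their costs $c_i$, and $\nu'(y)=\nu_F(y)$. In both cases,

$$\nu'(y)\le\nu(y)\qquad\text{and}\qquad\nu'(y)-\nu_F(y)\le e^{-\eta}\big(\nu(y)-\nu_F(y)\big).$$

Summing over $y$ gives

$$Z'\le e^{\lambda}Z,\qquad Z'-Z_F\le e^{-\eta}(Z-Z_F)+\lambda Z. \tag{21}$$

**(b) The effect of cooling.** Replacing $T$ by $\kappa T$ raises every weight to the power $1+\theta$. For at most $e^S$ nonnegative numbers $x_j$, convexity gives

$$e^{-\theta S}\Big(\sum_j x_j\Big)^{1+\theta}\le\sum_j x_j^{1+\theta}\le\Big(\sum_j x_j\Big)^{1+\theta}.$$

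Consequently, for every $A\subseteq Y$,

$$\mu_{\alpha',\kappa T}(A)\ge e^{-\theta S}\mu_{\alpha',T}(A)^{1+\theta},\qquad\Phi(\alpha',\kappa T)\le(1+\theta)\,\Phi(\alpha',T)+\theta S. \tag{22}$$

**(c) Proof of claim 1.** Let $\alpha_i'>0$. If $i$ was treated by Line 9, then $p_i(\alpha,T)>2\varepsilon\ge e^{1/(2m)}\varepsilon$. If $i$ was treated by Line 10, then $\alpha_i>0$, so $p_i(\alpha,T)\ge\varepsilon$. In that case $\alpha_i$ also fell by the full amount $T/(2m)$, so $\nu'\ge e^{1/(2m)-1/(4m)}\nu$ wherever $h_i=1$. In both cases, (20) and (21) give

$$p_i(\alpha',T)\ \ge\ \varepsilon\,e^{1/(4m)-\lambda}\ \ge\ \varepsilon\,e^{\eta-\lambda}\ \ge\ \varepsilon .$$

By (22) and (6),

$$p_i(\alpha',\kappa T)\ \ge\ \varepsilon\exp\big(\eta-\lambda-\theta(S+\ln(1/\varepsilon))\big)\ \ge\ \varepsilon .$$

**(d) Proof of claim 2.** Write $\Phi=\Phi(\alpha,T)$. The second inequality in (21) is equivalent to

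$$Z'/Z\le1-(1-e^{-\eta})(1-e^{-\Phi})+\lambda .$$

Using $\ln x\le x-1$ and $1-e^{-x}\ge\frac12\min(x,1)$, we obtain

$$\Phi(\alpha',T)\le\Phi-\frac\eta4\min(\Phi,1)+\lambda\le3S .$$

By (22), cooling adds at most $4\theta S\le\eta\delta/32$. Therefore

$$\Phi(\alpha',\kappa T)\le\Phi-\frac\eta4\min(\Phi,1)+\frac{\eta\delta}{16}.$$

For $\Phi\ge\delta/2$, the right side is at most $\Phi-\eta\delta/16$. The right side is increasing in $\Phi$, so for $\Phi<\delta/2$ it is at most $\delta/2$.

**(e) Proof of claim 3.** By (20) and (21), $\mu_{\alpha',T}(y)\ge e^{-1}\mu_{\alpha,T}(y)$. Apply (22) with $A=\{y\}$ and use $\theta\le1$. □

For the second part, consider an *ideal run* of LPSA in which Line 6 is replaced by a fresh draw from the current $\mu_{\alpha,T}$. We define two kinds of bad event for this run.

The first is an inaccurate update. Given the past, each count is binomial with parameters $\ell$ and $p_i$. By the Chernoff bounds, it falls on the wrong side of $4\varepsilon\ell$ with probability at most $e^{-2\varepsilon\ell/3}$ if $p_i\le2\varepsilon$, and at most $e^{-\varepsilon\ell}$ if $p_i\ge8\varepsilon$. So some update is inaccurate with probability at most $m(R+1)e^{-\varepsilon\ell/2}\le\delta/8$.

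The second is a sample $y$ with $\mu_{\alpha,T}(y)<\xi e^{-S}$. This has probability at most $\xi$ for each sample, and at most $\ell(R+1)\xi=\delta/16$ in total.

The initial pair $(0,\Delta)$ is $\varepsilon$-lean. By the choice of $\Delta$, it satisfies $\Phi\le S+1\le2S$ and gives every point probability at least $e^{-S-1}$. By induction with Lemma 1, two facts hold before each draw, as long as no bad event has occurred:

- the current pair $(\alpha,T)$ is $\varepsilon$-lean;
- the previous sample, or the starting point, has current probability at least $\xi^2e^{-3S-2}\ge\xi^2e^{-5S}$.

We now couple the real run to the ideal run. A reversible chain with holding probability at least $1/2$, relaxation time at most $r$ and stationary law $\mu$ is, after $J$ steps from $y$, within total variation distance $\mu(y)^{-1/2}e^{-J/r}$ of $\mu$ [16, Chap. 12]. Given the two facts above, (9) makes this distance at most $\xi$.

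So, while the runs agree and no bad event has occurred, their next samples can be made equal except with probability $\xi$. These failures have total probability at most $\delta/16$. Thus, with probability at least $1-\delta/4$, the runs agree throughout and no bad event occurs.

Finally, suppose that the first $R$ updates of the ideal run are accurate. We have $R\ge2/\theta$, so $R\eta\delta/16\ge2S$, and claim 2 gives $\Phi\le\delta/2$ in the last round. The temperature of that round is

$$T=\Delta\kappa^R\le\Delta e^{-\theta R/2}\le\frac{\sigma}{S+\ln(8/\delta)} .$$

Hence $\pi_T(F\ge F^*+\sigma)\le e^{S-\sigma/T}\le\delta/8$. By (19), the last ideal sample satisfies $F<F^*+\sigma$ with conditional probability at least $e^{-\delta/2}(1-\delta/8)\ge1-5\delta/8$.

The real run returns its last sample, so it fails with probability at most $\delta/4+5\delta/8<\delta$. □

## Appendix C: proofs of Theorems 4, 5 and 6

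**Proof of Theorem 4.** Let $X$ be the number of nonzero coordinates, and let $q=4N+1$. Trials that do nothing may be ignored. A trial decreases $X$ only by proposing the value $0$, which has probability $1/q$.

Suppose that $0<X<N$. Then some $t\in\{1,\dots,N\}$ has $y_t=0$ and a nonzero neighbor.

- If $y_{t+1}\ne0$, then making $y_t$ positive gives $H_{t-1}=0$ and leaves $H_t$ unchanged.
- If $y_{t-1}\ne0$, then making $y_t$ negative gives $H_t=0$ and leaves $H_{t-1}$ unchanged.

In either case, $2N$ of the proposals at $t$ are accepted whatever the penalties and the temperature. So $X$ increases with probability at least $\frac1N\cdot\frac{2N}q=\frac2q$.

Let $V=2^{-X}$, stopped when $X$ first reaches $0$. For $0<X<N$, the conditional expected change of $V$ is at most $V\big(\frac1q-\frac12\cdot\frac2q\big)=0$. For $X=N$, it is at most $2^{-N}$. Initially $\mathbb EV=2^{-N}(1+1/q)^N\le2\cdot2^{-N}$. After $k$ trials we therefore have $\mathbb EV\le(k+2)2^{-N}$. Since $V=1$ once the feasible point has been visited, the bound follows. □

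**Proof of Theorem 5.** Number the vertices of a cycle $1,\dots,n$, where $n\ge3$ and indices are taken modulo $n$. Give all other subproblems a single state of cost $0$, and put no constraints on the other edges. On the cycle, let $Y_t=\{*,0,1\}$, let each state be its own interface value, and set $f_t(*)=0$ and $f_t(0)=f_t(1)=-1$. Forbid the following values of $(y_t,y_{t+1})$:

- $(*,0)$ and $(*,1)$, for every $t$;
- $(0,1)$ and $(1,0)$, for $t<n$;
- $(0,0)$ and $(1,1)$, for $t=n$.

No point without a star is feasible, and in a feasible point every star is followed by a star. So the only feasible point consists of $n$ stars.

Given $\alpha$, let $y^\circ$ minimize $L$ among the points with at most one star. Every path from $y^\circ$ to the feasible point contains a point $z$ with exactly two stars. As $n\ge3$, there is a $t$ with $z_t=*$ and $z_{t+1}=b\in\{0,1\}$. If $\beta$ is the penalty of this pair, then $L(z,\alpha)\ge\beta-(n-2)$.

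Define $z'$ by $z'_t=*$ and $z'_{t+1}=b$, and continue around the cycle to $t-1$ with the binary values that the constraints require. This point has one star and violates only the constraint with penalty $\beta$. Hence

$$L(y^\circ,\alpha)\le L(z',\alpha)=\beta-(n-1)\le L(z,\alpha)-1.\qquad\square$$

**Proof of Theorem 6.** Let $Y_t=\{0,1\}$ and $f=0$, and forbid both unequal pairs on every edge. Give all constraints the same penalty $\beta>0$, chosen so that $e^{-\beta/T}/(1+e^{-\beta/T})=2\varepsilon$.

Under $\mu=\mu_{\alpha,T}$, the edges are violated independently with probability $2\varepsilon$. By symmetry $p_i=\varepsilon$ for every $i$, so the pair is $\varepsilon$-lean. Each of the two constant points has probability $\frac12(1-2\varepsilon)^{N-1}\ge\frac14$.

We claim that every path of single changes between the two constant points contains a point with at least $w$ violated edges. We use the uncrossing argument of Bienstock and Seymour [5]. Identify a point with its set of ones. If the claim fails, there is a sequence of vertex sets $A_0,\dots,A_k$, running from the empty set to the full set, such that $|A_j\setminus A_{j-1}|\le1$ and $|\partial A_j|<w$ for all $j$. Among such sequences, minimize $\sum_j(|\partial A_j|+1)$ and then $\sum_j|A_j|$.

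Let $1<j<k$. Replacing $A_j$ by $A_{j-1}\cup A_j$ preserves the condition on differences, so minimality gives $|\partial(A_{j-1}\cup A_j)|\ge|\partial A_j|$. Submodularity of the cut function then gives $|\partial(A_{j-1}\cap A_j)|\le|\partial A_{j-1}|$. Replacing $A_{j-1}$ by $A_{j-1}\cap A_j$ also preserves the condition on differences, so minimality forces $A_{j-1}\subseteq A_j$. The sequence is therefore nested, and it defines an order whose prefixes all cut fewer than $w$ edges. This contradicts the definition of $w$.

Now let $\mathcal A$ be the set of points reachable from the all-zero point through points with fewer than $w$ violated edges. It contains exactly one of the two constant points, so $\mathrm{Var}_\mu(\mathbf 1_{\mathcal A})\ge3/16$. Every move out of $\mathcal A$ ends at a point with at least $w$ violated edges, so

$$\mathcal E(\mathbf 1_{\mathcal A})\le\binom{N-1}{w}(2\varepsilon)^w\le(2N\varepsilon)^w .$$

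The ratio of these two quantities gives the theorem. □
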